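\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,framed}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Search}{\textsf{Search}}
\newcommand{\rank}{\mathrm{rank}}

\title{Competing with Stateful Policies:\\ The Optimal Power of the Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $T$ rounds of decision making with bandit feedback, where the benchmark is the best of $k$ given policies and each policy is an $S$-state machine driven by the rewards it observes. Feige, Koren and Tennenholtz showed that expected regret $O(\sqrt{kS}\,T\log\log T/\log^{1/4}T)$ is achievable in this setting, and that regret $\Omega(T/\log^{3/2}T)$ can be forced.

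We improve both bounds and show that the right power of the logarithm is $1$. We give an algorithm with expected regret $O(T\log(kS)/\log T)$. It carries out a multiplicative update across time scales, without keeping statistics about any policy. We also show that for every fixed $\epsilon>0$, a set of $O(1/\epsilon)$ policies with $O(1/\epsilon)$ states can force regret $\Omega(T/\log^{1+\epsilon}T)$.
\end{abstract}

\section{Introduction}

A player repeatedly chooses an action and sees only the reward of that action. He is handed a few policies and wishes to earn nearly as much as the best of them. Each policy has a small memory, which it updates according to the rewards of its own actions. As long as the player obeys a policy, he knows the contents of this memory. After a single deviation he may no longer know what the policy would recommend. He can try to rejoin it by guessing, but nothing tells him whether the guess was right.

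\citet{FKT} introduced this problem and showed that the optimal regret per round decays like an inverse power of $\log T$. They placed the power between $1/4$ and $3/2$. In this work we determine the best power that holds for all finite sets of finite-state policies.

\subsection{The Stateful Policies Model}

We use the model of \citet{FKT}. There are $T\ge2$ rounds and $n$ actions. An oblivious adversary fixes reward functions $r_1,\dots,r_T:[n]\to[0,1]$ in advance. On round $t$ the player selects an action $A_t$, possibly at random, and observes only $r_t(A_t)$.

\begin{definition}[stateful and reactive policies]
A \emph{stateful policy} $\pi$ with $S$ states consists of an initial state and two maps $f^\pi:[S]\to[n]$ and $g^\pi:[S]\times[0,1]\to[S]$. In state $s$ it plays $f^\pi(s)$, and on receiving reward $r$ it moves to state $g^\pi(s,r)$. A policy is \emph{reactive} if each action after the first is a fixed function of the preceding reward. A reactive policy is a stateful policy with $S=n$.
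\end{definition}

The player is given a set $\Pi$ of $k\ge2$ policies with $S$ states each. Let $x^\pi_t$ be the action of $\pi$ on round $t$ when $\pi$ is run from round $1$. The expected regret is
\[
\mathrm{Regret}_T=\max_{\pi\in\Pi}\sum_{t=1}^T r_t(x_t^\pi)-\E\sum_{t=1}^T r_t(A_t).
\]
Throughout, $\log$ is to base $2$ and $\ln$ is the natural logarithm.

\subsection{Main Results}

Our first result is an upper bound.

\begin{theorem}\label{thm:upper}
There are an absolute constant $C$ and an algorithm such that, for every set of $k$ policies with $S$ states and every oblivious reward sequence,
\[
\mathrm{Regret}_T\le C\cdot\frac{T\log(kS)}{\log T}.
\]
\end{theorem}

Our second result shows that $\log T$ cannot be replaced here by $\log^{1+\epsilon}T$ for any $\epsilon>0$, whatever dependence on $k$ and $S$ is allowed.

\begin{theorem}\label{thm:lower}
For every $N\ge2$ there is a set $\Pi_N$ of $N$ reactive policies over $N$ actions such that the following holds, with an absolute constant $c>0$. For every $T$ and every algorithm, some oblivious reward sequence forces expected regret with respect to $\Pi_N$ of at least
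\begin{enumerate}
\item[(i)] $\displaystyle \frac{c}{R}\cdot\frac{T}{\log^{1+1/(R-1)}T}$, when $N=3R$ for an integer $R\ge2$;
\item[(ii)] $\displaystyle c\cdot\frac{T}{\log T}$, for a suitable $N=N(T)=(\log T)^{o(1)}$.
\end{enumerate}
\end{theorem}

\subsection{Discussion and Related Work}

To our knowledge, the best previous bounds are those of \citet{FKT}, namely
\[
O\Big(\sqrt{kS}\cdot\frac{T\log\log T}{\log^{1/4}T}\Big)
\qquad\text{and}\qquad
\Omega\Big(\frac{T}{\log^{3/2}T}\Big),
\]
the latter with $k=S=3$. Theorem~\ref{thm:upper} raises the power of the logarithm from $1/4$ to $1$, removes the $\log\log T$ factor, and replaces $\sqrt{kS}$ by $\log(kS)$. In particular, the regret is sublinear whenever $kS=T^{o(1)}$, whereas the earlier bound is nontrivial only when $kS$ is below $\sqrt{\log T}$. Regret $\epsilon T$ is reached with a horizon of $(kS)^{O(1/\epsilon)}$, which for fixed $\epsilon$ is polynomial in $kS$. Theorem~\ref{thm:lower} improves on the earlier lower bound already for twelve policies, where it gives $\Omega(T/\log^{4/3}T)$.

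These rates should be compared with the $O(\sqrt{nT\log k})$ regret of EXP4 \citep{ACFS}, which applies when the recommendations of all policies are visible on every round. Losing sight of the recommendations is very costly in terms of $T$, but the dependence on $k$ remains logarithmic.

Two finer questions are left open. We do not determine the exact power for an individual pair $(k,S)$, such as $k=S=3$. We also do not know whether the factor $\log(kS)$ is optimal.

\subsection{Two Hidden Bandit Problems}

Like \citet{FKT}, we first work in games where the player can only keep what he holds or exchange it for something random. We use two variants of their hidden bandit problem, one for each bound.

\paragraph{Oblivious decoys.}
This game has a parameter $0<p\le1$. The adversary fixes a \emph{reference sequence} $a_1,\dots,a_T\in[0,1]$. For every round $s$ he also fixes a distribution $\mathcal D_s$ over \emph{tracks}, which are sequences of rewards in $[0,1]$ for the rounds $s,\dots,T$. The \emph{reference track} $(a_s,\dots,a_T)$ must have probability at least $p$ under $\mathcal D_s$. Just before any round $s$ the player may \textsf{draw}, which replaces his track by an independent sample from $\mathcal D_s$. He must draw before round $1$. On each round he receives and observes only the current entry of his track. His regret is measured against $\sum_t a_t$.

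\begin{theorem}\label{thm:hb-upper}
In the game with oblivious decoys, Algorithm~2 of Section~\ref{sec:hb-upper} has expected regret $O(T\log(2/p)/\log T)$. The algorithm does not need to know $p$.
\end{theorem}

The original hidden bandit problem also lets the decoy rewards adapt to the whole history of play. Theorem~\ref{thm:hb-upper} makes no claim about such decoys, and they are not needed for the stateful policies model.

\paragraph{Unlabeled arms.}
Here there are $N$ arms, and the adversary fixes a table of rewards $y_t(x)\in\{0,1\}$. The player starts on a uniformly random arm $X_1$. On round $t$ he observes $y_t(X_t)$, but not $X_t$. He then chooses either \textsf{stay}, which gives $X_{t+1}=X_t$, or \textsf{switch}, which makes $X_{t+1}$ uniform among the other $N-1$ arms.

\begin{theorem}\label{thm:hb-lower}
In each case of Theorem~\ref{thm:lower}, there are a distribution over tables with $N$ arms and an arm $x^*$ such that, for every player, $\E\sum_t\big(y_t(x^*)-y_t(X_t)\big)$ is at least twice the bound stated there.
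\end{theorem}

\subsection{Our Techniques and Additional Related Work}

Our algorithm is built from a recursive search. A search of level $\ell+1$ runs two searches of level $\ell$ and compares their average rewards. The better the second one did, the more likely we are to keep the track on which it ended. If we do not keep that track, we run a third search and keep its track unconditionally.

For intuition, shift the rewards to $[1,2]$, suppose that all tracks are constant, and ignore the time spent searching. If level $\ell$ yields a random reward $V$ and the reference yields $a$, our rule multiplies the probability of ending on the reference by $1+\frac\eta2\E\ln(a/V)$, for a small constant $\eta$. This probability starts at $p$ or more and cannot exceed $1$. One therefore expects the per-round regrets of all $\Theta(\log T)$ levels to add up to $O(\log(1/p))$.

The work lies in handling rewards that vary. Nearby averages of the reference can differ by about $1/\sqrt{\log T}$ at every scale, so we can afford only errors that are quadratic in these differences. The strict concavity of the logarithm supplies a quadratic gain, which absorbs the cross terms.

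Several ingredients have known sources. The choice of a random scale, and the fact that squared fluctuations are summable over scales, appear in the local repetition lemma of \citet{FKT} and in work on selective prediction and learning \citep{Drucker,QV19,QV21}. The form we need is a standard Littlewood--Paley estimate. Averaging over a hierarchy of scales also underlies the swap regret algorithms of \citet{DDFG} and \citet{PR}. Obtaining a multiplicative update from randomized pairwise comparisons is the idea of proportional imitation \citep{Schlag}. We expand $\ln(1+z)$ as in the analysis of Prod \citep{CMS}, and our change of measure along one branch of the recursion resembles the spine method of \citet{LPP}.

The earlier lower bound hides a small constant gap in a variant of the multi-scale random walk of \citet{DDKP}. We also use dyadic intervals, but our gaps are large and rare. In a few random intervals, all arms except some \emph{traps} are paid during the right half. A player who has wandered into a trap sees exactly what he would have seen had the interval not been chosen. To prevent him from identifying a safe arm on short scales, each chosen interval also permutes the roles of the arms inside it. The permutations are designed so that $x^*$ can become a trap only inside $R$ nested chosen intervals.

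\subsection{Extensions of Our Upper Bound}

The extensions considered by \citet{FKT} carry over with the new rate.

\paragraph{Time-dependent and randomized policies.}
The reduction in Section~\ref{sec:upper} is unaffected if $f^\pi$ and $g^\pi$ depend on the round. Randomized policies reduce to this case once the player samples all their coins in advance.

\paragraph{Adversaries with bounded memory.}
Suppose that each reward depends on the current action and the $\mu$ preceding ones, and that $n\ge2$. We obtain regret $O(T\log(kSn^\mu)/\log T)$ against the best policy run from round $1$. We may assume $\mu<\lfloor\sqrt T\rfloor$, since the bound is trivial otherwise.

Following \citet{ADT}, treat each batch of $\lfloor\sqrt T\rfloor$ rounds as a single round. Its reward is the average over all but its first $\mu$ rounds. To draw, play $\mu$ uniformly random actions and then adopt a uniformly random policy and state. The resulting track does not depend on earlier play, and it is the track of the best policy with probability at least $1/(kSn^\mu)$. Theorem~\ref{thm:hb-upper} now applies, and the ignored rounds cost $O((\mu+1)\sqrt T)$.

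\section{Proofs}

\subsection{The Smoothing Lemma}

Let $(a_t)_{t\in\mathbb Z}$ be a sequence in $[1,2]$ with period $T$, and put $M_\ell=17^\ell$. We show that at most scales, all reasonable ways of averaging $a$ near a random point nearly agree. For a random variable $U$ we write $\norm U=(\E U^2)^{1/2}$.

\begin{definition}[$\ell$-average]
An \emph{$\ell$-average} is a function $F(s)=\E\,a_{s+\xi}$, where the law of $\xi$ is a mixture of uniform distributions on integer intervals, each contained in $[0,5M_\ell)$ and having at least $M_\ell/17$ points.
\end{definition}

\begin{lemma}[Smoothing lemma]\label{lem:smooth}
There are numbers $\sigma_0,\sigma_1,\ldots\ge0$, depending only on $a$, with $\sum_\ell\sigma_\ell^2\le63^2$, such that $\norm{F(s)-F'(s)}\le\sigma_\ell$ for any two $\ell$-averages $F,F'$, where $s$ is uniform modulo $T$.
\end{lemma}

\begin{proof}
Write $a_t=\sum_\nu\hat a(\nu)e^{2\pi i\nu t}$, where $\nu$ ranges over the multiples of $1/T$ in $(-\frac12,\frac12]$. By Parseval's identity, $\sum_{\nu\ne0}|\hat a(\nu)|^2$ is the variance of $a_s$, which is at most $\frac14$.

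An $\ell$-average multiplies $\hat a(\nu)$ by $\varphi(\nu)=\E e^{2\pi i\nu\xi}$, and $\varphi(0)=1$. For $\nu\neq0$ let $x=M_\ell|\nu|$. Since $0\le\xi<5M_\ell$, we have $|\varphi(\nu)-1|\le10\pi x$. The multiplier of a uniform distribution on $m$ consecutive integers has modulus at most $1/(m|\sin\pi\nu|)\le1/(2m|\nu|)$, so $|\varphi(\nu)|\le17/(2x)$. The multipliers of $F$ and $F'$ thus differ by at most $63\min\{x,1/x\}$, and we may take
\[
\sigma_\ell^2=63^2\sum_{\nu\ne0}|\hat a(\nu)|^2\min\Big\{M_\ell|\nu|,\frac1{M_\ell|\nu|}\Big\}^2.
\]
For each $\nu$, the squared minima sum over $\ell$ to at most $2/(1-17^{-2})<4$.
\end{proof}

\subsection{Upper Bound for Hidden Bandits}\label{sec:hb-upper}

In this section we prove Theorem~\ref{thm:hb-upper}. We add $1$ to every reward, so that rewards lie in $[1,2]$; this does not change the regret. We may assume $T\ge17^2$. Set
\[
L=\lfloor\tfrac12\log_{17}T\rfloor,\qquad \eta=\tfrac1{1000},\qquad I_\ell=\{M_\ell,\dots,2M_\ell-1\}.
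\]
We write $\E_{m\in I_\ell}$ for the uniform average over $I_\ell$. We make no effort to optimize constants.

\begin{framed}
\noindent\textbf{Algorithm 1: the procedure \Search.} A call has a level $\ell$ and a length $m\in I_\ell$. It plays $m$ rounds and returns the average reward of all these rounds.

\medskip\noindent
$\Search(0,1)$: \textsf{draw}, and play one round.

\medskip\noindent
$\Search(\ell+1,m)$:
\begin{itemize}
\item choose $u,u',u''\in I_\ell$ independently and uniformly
\item let $V\gets\Search(\ell,u)$, and then $V'\gets\Search(\ell,u')$
\item with probability $\frac12\big(1+\eta\ln(V'/V)\big)$ \emph{keep} the current track; otherwise \emph{retry} by executing $\Search(\ell,u'')$
\item stay on the track now held until $m$ rounds have passed since this call began
\end{itemize}
\end{framed}

The recursive calls take fewer than $6M_\ell<m$ rounds, so the procedure is well defined. The full algorithm repeats it with a random level and length. These are chosen almost uniformly, with a correction for the time spent in recursive calls. For $0\le\ell<L$ and $m\in I_\ell$, define
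\begin{equation}\label{eq:weights}
h_\ell=\E_{u\in I_\ell}\frac1u,\qquad
\lambda_\ell(m)=1-\frac{3m}2\sum_{j=\ell+1}^{L-1}h_j .
\end{equation}
Since $m<2M_\ell$ and $h_j\le1/M_j$, we have $\frac{13}{16}\le\lambda_\ell(m)\le1$.

\begin{framed}
\noindent\textbf{Algorithm 2: hidden bandits with oblivious decoys} (parameter: $T$)
\begin{itemize}
\item choose a pair $(\ell,m)$, with $0\le\ell<L$ and $m\in I_\ell$, with probability proportional to $\lambda_\ell(m)/M_\ell$
\item choose $j\in[m]$ uniformly
\item start $\Search(\ell,m)$ on rounds $j,j+m,j+2m,\dots$, as long as the call ends by round $T$; play arbitrarily on the other rounds
\end{itemize}
\end{framed}

For the analysis we make the game periodic. Extend $a$ with period $T$, continue every track after round $T$ with the values of $a$, and let $\mathcal D_{s+T}$ be the shift of $\mathcal D_s$. This does not affect calls that end by round $T$.

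The \emph{deficit} of a call is the average of $a$ over its rounds, minus the value it returns. It lies in $[-1,1]$. Every call begins with a draw, so the law of its deficit depends only on its level, its length, and its starting round modulo $T$. This is where we use that the decoys are oblivious.

Let $\rho_\ell(m)$ be the expected deficit of $\Search(\ell,m)$ when the starting round is uniform modulo $T$. Our main lemma bounds the sum of these quantities over all levels.

\begin{lemma}\label{lem:main}
Let $G=\sum_{\ell=0}^{L-1}\E_{m\in I_\ell}[\lambda_\ell(m)\rho_\ell(m)]$. Then $G\le4000\ln(2/p)+116\cdot63^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hb-upper}]
Fix $(\ell,m)$. Each round $s\le T-m+1$ starts one of the calls of Algorithm~2 with probability $1/m$, and that call contributes $m$ times its deficit to the regret. Fewer than $2m$ rounds lie outside the calls, and fewer than $m$ starting rounds in $[T]$ are excluded. The expected regret is therefore at most $T\rho_\ell(m)+3m$, where $m\le\sqrt T$.

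The normalizing constant in the choice of $(\ell,m)$ is at least $13L/16$. Averaging over $(\ell,m)$ gives expected regret at most $16T\max\{G,0\}/(13L)+3\sqrt T$, and Lemma~\ref{lem:main} completes the proof.
\end{proof}

The rest of the section proves Lemma~\ref{lem:main}. All sums over $\ell$ run from $0$ to $L-1$. Let $\beta_\ell^2$ be the expected squared deficit of a level-$\ell$ call with independent uniform length and starting round. Take $\sigma_\ell$ from Lemma~\ref{lem:smooth}, and put $\beta=(\sum_\ell\beta_\ell^2)^{1/2}$ and $\sigma=(\sum_\ell\sigma_\ell^2)^{1/2}\le63$.

\paragraph{The rigged execution.}
We compare \Search\ with a version that is forced to end on the reference track. A \emph{rigged call} of level $0$ receives the reference track from its draw. A rigged call of level $\ell+1$ chooses on entry the three lengths $u_\ell,u'_\ell,u''_\ell$ and an independent uniform sign $\chi_\ell$. It then proceeds as follows.
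\begin{itemize}
\item If $\chi_\ell=1$, its first recursive call is ordinary, its second is rigged, and it keeps.
\item If $\chi_\ell=-1$, its first two recursive calls are ordinary, and it retries with a rigged call.
\end{itemize}
From now on, expectations refer to a rigged call $\Search(L,M_L)$ whose starting round $s_L$ is uniform in $[T]$. This execution contains exactly one rigged call of each level $\ell$, and that call starts on round
\begin{equation}\label{eq:starts}
s_\ell=s_{\ell+1}+u_\ell+\ind{\chi_\ell=-1}u'_\ell .
\end{equation}
Each $s_\ell$, taken modulo $T$, is uniform and independent of the whole collection $(u_i,u_i',u_i'',\chi_i)_{i<L}$.

Consider the first two calls made by the rigged call of level $\ell+1$. Let $V_\ell,V'_\ell$ be the values they return, and let $b_\ell,c_\ell$ be the averages of $a$ over their respective rounds. Define
\[
D_\ell=b_\ell-V_\ell,\qquad D'_\ell=c_\ell-V'_\ell,\qquad Z_\ell=\chi_\ell\ln(V'_\ell/V_\ell),\qquad W=a_{s_0}.
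\]
The weight $W$ will cancel the derivative of the logarithm.

\begin{lemma}\label{lem:measure}
$\sum_\ell\E[W\ln(1+\eta Z_\ell)]\le2\ln(2/p)$.
\end{lemma}

\begin{proof}
A transcript lists the starting round and all lengths, keep-or-retry decisions and drawn tracks. A transcript of the rigged execution is also a possible transcript of an ordinary one. It determines which calls were rigged, since each rigged call below the top is the last call made by its parent.

The two executions generate this transcript with the same conditional probabilities, except at $L$ decisions and one draw. The decision $\chi_\ell$ has probability $\frac12$ in the rigged execution and $\frac12(1+\eta Z_\ell)$ in the ordinary one. The last draw has probability $1$ and at least $p$, respectively. Let $P=\prod_\ell(1+\eta Z_\ell)$. As the ordinary execution has total probability $1$, we get $p\,\E P\le1$.

Let $\bar a=\E W\in[1,2]$. Jensen's inequality for the probability measure with density $W/\bar a$ gives
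\[
\E\Big[\frac W{\bar a}\ln\frac{\bar aP}{W}\Big]\le\ln\E P\le\ln\frac1p .
\]
Hence $\E[W\ln P]\le\bar a\ln(1/p)+\E[W\ln(W/\bar a)]\le2\ln(1/p)+2\ln2$.
\end{proof}

Let $\mathcal F_\ell$ be generated by all random choices made before the rigged call of level $\ell$ is entered, and let $w_\ell=\E[W\mid\mathcal F_\ell]$.

\begin{lemma}\label{lem:close}
For $\ell<L$, any two of $b_\ell,c_\ell,w_\ell,w_{\ell+1}$ differ by at most $\sigma_\ell$ in norm. Consequently, $\norm{w_i-c_\ell}\le\sigma_i+\dots+\sigma_\ell$ for $i\le\ell$.
\end{lemma}

\begin{proof}
Fix $u_\ell,u'_\ell,\chi_\ell$, which leaves $s_{\ell+1}$ uniform modulo $T$. By Lemma~\ref{lem:smooth}, it suffices to check that the four variables are $\ell$-averages evaluated at $s_{\ell+1}$. This is immediate for $b_\ell$ and $c_\ell$.

By \eqref{eq:starts}, $s_0-s_j$ is independent of $\mathcal F_j$ for every $j$, and $0\le s_0-s_{\ell+1}<4\sum_{i\le\ell}M_i<5M_\ell$. The offset $s_0-s_{\ell+1}$, over which $w_{\ell+1}$ averages, has an independent summand uniform on $I_\ell$. For $\ell\ge1$, the offset $s_0-s_\ell$, over which $w_\ell$ averages, has an independent summand uniform on $I_{\ell-1}$, which has $M_\ell/17$ points. Finally, $w_0=a_{s_0}$ is an average over one point, which is allowed when $\ell=0$.
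\end{proof}

We can now relate the variables $Z_\ell$ to the deficits.

\begin{lemma}\label{lem:moments}
We have
\[
\sum_\ell\E[WZ_\ell]\ge\frac G2+\frac{\beta^2}{16}-3\beta\sigma-\sigma^2
\qquad\text{and}\qquad
\sum_\ell\E[WZ_\ell^2]\le21\beta^2+4\sigma^2 .
\]
\end{lemma}

\begin{proof}
The pair $(u_\ell,D_\ell)$ is the length and deficit of an ordinary level-$\ell$ call with independent uniform length and starting round. The same holds for $(u'_\ell,D'_\ell)$ conditioned on $\chi_\ell=-1$. Hence the variable
\[
H_\ell=u_\ell D_\ell+\ind{\chi_\ell=-1}u'_\ell D'_\ell
\]
satisfies $\E H_\ell=\frac32\E_{m\in I_\ell}[m\rho_\ell(m)]$ and $\norm{H_\ell}\le4M_\ell\beta_\ell$.

The rigged call of level $\ell$ consists of the ordinary calls counted in $H_{\ell-1},\dots,H_0$, followed by rounds on the reference track. Therefore
\begin{equation}\label{eq:Delta}
\Delta_\ell:=\ind{\chi_\ell=1}D'_\ell=\frac{\ind{\chi_\ell=1}}{u'_\ell}\sum_{i<\ell}H_i .
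\end{equation}
It follows that $\norm{\Delta_\ell}\le4\sum_{i<\ell}17^{i-\ell}\beta_i$. Since $4\sum_{j\ge1}17^{-j}=\frac14$, Young's convolution inequality gives
\begin{equation}\label{eq:Delta2}
\sum_\ell\norm{\Delta_\ell}^2\le\beta^2/16 .
\end{equation}
For $i<\ell$, the variable $H_i$ is independent of $(\chi_\ell,u'_\ell)$, because $s_{i+1}$ is uniform modulo $T$ given these. Thus $\E\Delta_\ell=\frac12h_\ell\sum_{i<\ell}\E H_i$. Exchanging the order of summation and using \eqref{eq:weights}, we get
\begin{equation}\label{eq:G}
\sum_\ell\Big(\tfrac12\E_{m\in I_\ell}\rho_\ell(m)-\E\Delta_\ell\Big)=\frac G2 .
\end{equation}

We now split $Z_\ell$ into three terms,
\[
Z_\ell=\chi_\ell\ln\frac{c_\ell}{V_\ell}+\ind{\chi_\ell=-1}\ln\frac{c_\ell}{V'_\ell}+\ind{\chi_\ell=1}\ln\frac{V'_\ell}{c_\ell},
\]
and bound each in turn. For $x,v\in[1,2]$ we have $|\ln(x/v)|\le|x-v|$, and Taylor's theorem gives
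\begin{equation}\label{eq:taylor}
x\ln\frac xv\ge(x-v)+\frac{(x-v)^2}4,\qquad
\ln\frac vx\ge-\frac{x-v}x-\frac{(x-v)^2}2 .
\end{equation}

\emph{The first term} is $\mathcal F_\ell$-measurable, so $W$ may be replaced by $w_\ell$. The sign $\chi_\ell$ is independent of $(c_\ell,V_\ell)$, so $\E[c_\ell\chi_\ell\ln(c_\ell/V_\ell)]=0$. By Cauchy--Schwarz and Lemma~\ref{lem:close},
\begin{equation}\label{eq:t1}
\E\Big[W\chi_\ell\ln\frac{c_\ell}{V_\ell}\Big]\ge-\norm{w_\ell-c_\ell}\,\norm{c_\ell-V_\ell}\ge-\sigma_\ell(\sigma_\ell+\beta_\ell).
\end{equation}

\emph{The second term} is also $\mathcal F_\ell$-measurable. We replace $W$ by $w_\ell$, and then $w_\ell$ by $c_\ell$ at a cost of at most $\sigma_\ell\beta_\ell$. The first inequality in \eqref{eq:taylor} then gives
\begin{equation}\label{eq:t2}
\E\Big[W\ind{\chi_\ell=-1}\ln\frac{c_\ell}{V'_\ell}\Big]\ge\tfrac12\E_{m\in I_\ell}\rho_\ell(m)+\tfrac18\beta_\ell^2-\sigma_\ell\beta_\ell .
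\end{equation}

\emph{For the third term}, the second inequality in \eqref{eq:taylor} and $W\le2$ give
\begin{equation}\label{eq:t3}
\E\Big[W\ind{\chi_\ell=1}\ln\frac{V'_\ell}{c_\ell}\Big]\ge-\E\Delta_\ell-\norm{\Delta_\ell}^2-e_\ell,
\qquad\text{where } e_\ell=\E\Big[\frac{W-c_\ell}{c_\ell}\Delta_\ell\Big].
\end{equation}
Expand $\Delta_\ell$ by \eqref{eq:Delta}. For $i<\ell$, the variables $H_i,\chi_\ell,u'_\ell,c_\ell$ are all $\mathcal F_i$-measurable, so in the $i$th summand of $e_\ell$ we may replace $W$ by $w_i$. Hence
\[
|e_\ell|\le\sum_{i<\ell}\frac{\norm{H_i}}{M_\ell}\norm{w_i-c_\ell}\le4\sum_{i<\ell}17^{i-\ell}\beta_i(\sigma_i+\dots+\sigma_\ell).
\]
Summing over $\ell$, grouping by $j=\ell-i$ and applying Cauchy--Schwarz, we obtain
\[
\sum_\ell|e_\ell|\le4\beta\sigma\sum_{j\ge1}(j+1)17^{-j}=\tfrac{33}{64}\beta\sigma\le\beta\sigma .
\]
The first claim follows by adding \eqref{eq:t1}--\eqref{eq:t3} over all $\ell$ and using \eqref{eq:Delta2} and \eqref{eq:G}.

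For the second claim, $|Z_\ell|\le|V'_\ell-V_\ell|\le|D'_\ell|+|c_\ell-b_\ell|+|D_\ell|$. Thus $\norm{Z_\ell}\le2\beta_\ell+\norm{\Delta_\ell}+\sigma_\ell$. By $W\le2$ and \eqref{eq:Delta2},
\[
\sum_\ell\E[WZ_\ell^2]\le2\big(\tfrac94\beta+\sigma\big)^2\le21\beta^2+4\sigma^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
We have $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$. Lemmas~\ref{lem:measure} and~\ref{lem:moments} therefore give
\[
\frac{2\ln(2/p)}\eta\ge\frac G2+\Big(\frac1{16}-21\eta\Big)\beta^2-3\beta\sigma-(1+4\eta)\sigma^2 .
\]
The coefficient of $\beta^2$ exceeds $\frac1{25}$, and $\frac1{25}\beta^2-3\beta\sigma\ge-\frac{225}4\sigma^2$. So the right-hand side is at least $G/2-58\sigma^2$. The lemma follows since $\sigma\le63$.
\end{proof}

\subsection{Upper Bound for Stateful Policies}\label{sec:upper}

We pass to policies by the guessing reduction of \citet{FKT}.

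\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run Algorithm~2, implementing \textsf{draw} by choosing a uniformly random pair in $\Pi\times[S]$. Until the next draw, follow the chosen policy from the chosen state, updating the state with the original, unshifted rewards.

The reward functions are fixed in advance. A pair chosen before round $s$ therefore determines a track for the rounds $s,\dots,T$, and the law $\mathcal D_s$ of this track does not depend on earlier play. Let $a$ be the reward sequence of a best policy. With probability $1/(kS)$ the pair consists of this policy and its true state before round $s$, in which case the track is $(a_s,\dots,a_T)$. Theorem~\ref{thm:hb-upper} applies with $p=1/(kS)$.
\end{proof}

\subsection{Lower Bound for Hidden Bandits}

In this section we prove Theorem~\ref{thm:hb-lower}. We begin with the random permutations that the adversary uses.

\begin{definition}[shuffle]
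Suppose that the arms are partitioned into triples, that each arm has a rank in $[R]$, and that some arm $x^*$ has rank $1$. An \emph{$(R,\theta)$-shuffle} is a random pair $(\psi,U)$, consisting of a permutation of the arms and a set of arms, such that:
\begin{enumerate}
\item[(a)] for every arm $x$ we have $\rank(\psi(x))\le\rank(x)+1$, and $\psi(x)\in U$ only if $\rank(x)=R$;
\item[(b)] $\Pr[x\in U\text{ and }\psi(x')=x']\ge\theta$ for all distinct arms $x,x'$;
\item[(c)] if $\tau$ transposes two arms of one triple, then $(\tau\psi\tau,\tau(U))$ has the same law as $(\psi,U)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:shuffle}
For every $R\ge2$ there are an $(R,\frac2{9R})$-shuffle on $3R$ arms and an $(R,\frac19)$-shuffle on $3(2^R-1)$ arms.
\end{lemma}

\begin{proof}
Take a rooted tree whose root has depth $1$ and whose leaves all have depth $R$. Place a triple at each node, with rank equal to the depth. Choose a random family of disjoint downward paths, each ending at a leaf, as specified below. Independently, choose a uniform representative from each triple.

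If a chosen path has representatives $x_h,\dots,x_R$ from top to bottom, let $\psi$ act on them as the cycle $x_h\mapsto x_{h+1}\mapsto\dots\mapsto x_R\mapsto x_h$, and put $x_h$ in $U$. All other arms are fixed by $\psi$.

Properties (a) and (c) hold by construction. For distinct $x,x'$, with probability at least $\frac13\cdot\frac23$ the arm $x$ is a representative and $x'$ is not. So (b) holds with $\theta=2q/9$, provided that every node is the top of a chosen path with probability at least $q$.

For the first shuffle the tree is itself a path, and we choose a single subpath, from a uniform node to the leaf. This gives $q=1/R$. For the second the tree is complete binary, and we join each internal node to a uniformly chosen child. This partitions the nodes into downward paths ending at leaves, and gives $q=1/2$.
\end{proof}

We assume for now that $T=2^L$, redefining $L$ for this section. A \emph{block} is a dyadic interval $\{j2^i+1,\dots,(j+1)2^i\}\subseteq[T]$ with $i\ge1$. Every round lies in exactly $L$ blocks.

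\begin{framed}
\noindent\textbf{The adversary} (parameters: an $(R,\theta)$-shuffle, and $0<\delta\le\frac1{2L}$)
\begin{itemize}
\item mark each block independently with probability $\delta$, and label each marked block $B$ with an independent copy $(\psi_B,U_B)$ of the shuffle
\item for a round $t$, let $B_1\supset\dots\supset B_d$ be the marked blocks containing it; call $t$ \emph{free} if $d=0$, and \emph{paying} if $d\ge1$ and $t$ is in the right half of $B_d$
\item set $y_t(x)=1$ if $t$ is paying and $\psi_{B_d}\circ\dots\circ\psi_{B_1}(x)\notin U_{B_d}$; otherwise set $y_t(x)=0$
\end{itemize}
\end{framed}

An arm or a player \emph{misses} round $t$ if the round is paying and the reward received is $0$. The regret against $x^*$ is the number of misses of the player minus the number of misses of $x^*$. By property (a), $x^*$ can miss only when $d\ge R$. Hence
\begin{equation}\label{eq:refmiss}
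\Pr[x^*\text{ misses }t]\le\binom LR\delta^R\le\frac{(\delta L)^R}{R!}.
\end{equation}

We now bound the misses of the player from below. By fixing his coins, we may assume that he is deterministic. Fix a round $t\ge2$. An \emph{outcome} consists of a labeled marking $\omega$ and a trajectory $x_1,\dots,x_t$. Given $\omega$, a trajectory has probability zero unless it changes arm exactly when the rewards along it cause the player to switch. In that case its probability is $N^{-1}(N-1)^{-j}$, where $j$ is the number of changes. Consequently:
\begin{quote}
$(\star)$ The probability of a trajectory given $\omega$ depends only on the rewards along it and on the times at which it changes arm.
\end{quote}

For a block $B$ with first round $b$ and with $t$ in its right half, let $\mathcal E_B$ be the event that
\begin{enumerate}
\item[(1)] $t$ is free;
\item[(2)] $X_v=X_t$ for every free round $v\le t$ in the right half of $B$; and
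\item[(3)] either $b=1$ or $X_{b-1}\ne X_t$.
\end{enumerate}
We first show that one of these events is likely. We then show that on $\mathcal E_B$, the block $B$ could have been marked without the player noticing.

\begin{lemma}\label{lem:exposed}
$\sum_B\Pr[\mathcal E_B]\ge\frac12\Pr[t\text{ is free}]\ge\frac14$.
\end{lemma}

\begin{proof}
The second inequality holds because $\delta L\le\frac12$. For the first, condition on a set of marked blocks for which $t$ is free. If $X_v=X_t$ for all free $v\le t$, then $\mathcal E_B$ holds for the block that starts at round $1$ and has $t$ in its right half.

Otherwise, let $u<t$ be the last free round with $X_u\ne X_t$, and let $B$ be the smallest block containing $u$ and $t$. Then $u$ is in the left half of $B$ and $t$ is in the right half, so (1) and (2) hold. Condition further on $u$, on $X_1,\dots,X_u$, and on the triple containing $X_t$. This determines $B$, and also $X_{b-1}$ if $b>1$. We claim that $X_t$ is uniform over the arms of that triple other than $X_u$. There are at least two such arms, so the claim implies that (3) holds with conditional probability at least $\frac12$.

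Let $\tau$ transpose two such arms. Since $u$ is free, every marked block lies entirely before $u$ or entirely after it. Replace the label $(\psi,U)$ of each marked block after $u$ by $(\tau\psi\tau,\tau(U))$, and replace $X_v$ by $\tau(X_v)$ for $u<v\le t$. The rewards along the trajectory are unchanged. So are the times of the changes, because $\tau$ fixes $X_u$. By (c) and $(\star)$, this involution preserves the probabilities of outcomes. It also preserves everything we conditioned on, and it exchanges the two possible values of $X_t$. This proves the claim.
\end{proof}

\begin{lemma}\label{lem:trap}
Let $B$ be a block with $t$ in its right half. With probability at least $\theta\delta\Pr[\mathcal E_B]$, the player misses $t$ and $B$ is the only marked block containing $t$.
\end{lemma}

\begin{proof}
Take an outcome $(\omega,x_1,\dots,x_t)$ in $\mathcal E_B$. Call a label $(\psi,U)$ \emph{suitable} if $x_t\in U$ and, in case $b>1$, also $\psi(x_{b-1})=x_{b-1}$. By (3) and (b), the suitable labels have total probability at least $\theta$.

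Since $t$ is free in $\omega$, neither $B$ nor any block containing it is marked. For a suitable label, obtain $\omega'$ from $\omega$ by marking $B$ with that label. Define $x'_v=x_v$ for $v<b$ and $x'_v=\psi^{-1}(x_v)$ for $b\le v\le t$. The two trajectories change arm at the same times; for the step from $b-1$ to $b$, this uses $\psi(x_{b-1})=x_{b-1}$.

We check that $x'$ receives the same rewards under $\omega'$ as $x$ does under $\omega$. This is clear for $v<b$. For $b\le v\le t$ there are three cases.
\begin{itemize}
\item If $v$ is not free in $\omega$, its smallest marked block is unchanged. The permutation $\psi$ is now applied first, and it takes $x'_v$ to $x_v$. So the rewards agree.
\item If $v$ is free in $\omega$ and lies in the left half of $B$, it is not paying under either marking. Both rewards are $0$.
\item If $v$ is free in $\omega$ and lies in the right half of $B$, then $\psi(x'_v)=x_v=x_t\in U$ by (2). Again both rewards are $0$.
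\end{itemize}
In particular, under $\omega'$ the trajectory $x'$ misses round $t$, and $B$ is the only marked block containing $t$. By $(\star)$,
\[
\Pr[\omega',x']=\frac\delta{1-\delta}\cdot\Pr[(\psi,U)]\cdot\Pr[\omega,x].
\]
The outcome $(\omega',x')$ determines both the label and $(\omega,x)$. Summing over outcomes in $\mathcal E_B$ and their suitable labels proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hb-lower}]
The events in Lemma~\ref{lem:trap} are disjoint for different blocks $B$. Together with Lemma~\ref{lem:exposed}, this shows that the player misses each round $t\ge2$ with probability at least $\theta\delta/4$. By \eqref{eq:refmiss} and $T-1\ge T/2$, his expected regret against $x^*$ is at least
\begin{equation}\label{eq:final}
T\Big(\frac{\theta\delta}8-\frac{(\delta L)^R}{R!}\Big).
\end{equation}

For (i), use the first shuffle of Lemma~\ref{lem:shuffle} with $\delta=\frac1{72}L^{-R/(R-1)}$. Then
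\[
\frac{\theta\delta}8=\frac\delta{36R}
\qquad\text{and}\qquad
\frac{(\delta L)^R}{R!}=\frac{\delta}{72^{R-1}R!}\le\frac\delta{72R}.
\]
So \eqref{eq:final} is at least $T/(72^2R\,L^{1+1/(R-1)})$.

For (ii), use the second shuffle with $\delta=1/(2L)$, and let $R$ be the least integer with $2^RR!\ge288L$. Then \eqref{eq:final} is at least $T/(144L)-T/(288L)=T/(288L)$. Moreover $R=o(\log L)$, so $N<3\cdot2^R=L^{o(1)}$.

For general $T$, use the construction on the first $2^{\lfloor\log T\rfloor}$ rounds and give reward $0$ afterwards. This loses at most a factor of $2$.
\end{proof}

\subsection{Lower Bound for Stateful Policies}

It remains to realize unlabeled arms by reactive policies. As in \citet{FKT}, we rename the arms at random on every round and let the reward announce the next name of the arm being played.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The $i$th policy of $\Pi_N$ starts with action $i$ and responds to a reward $r$ with the action $1+(\lfloor2Nr\rfloor\bmod N)$. Draw a table $y$ as in Theorem~\ref{thm:hb-lower}, and independent uniform bijections $\alpha_1,\dots,\alpha_{T+1}$ from the arms to $[N]$. Define
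\begin{equation}\label{eq:encode}
r_t(\alpha_t(x))=\frac{y_t(x)}2+\frac{\alpha_{t+1}(x)-1}{2N}\in[0,1].
\end{equation}
The response to this reward is $\alpha_{t+1}(x)$. Hence the policy that starts with $\alpha_1(x^*)$ plays $\alpha_t(x^*)$ on every round $t$.

Consider any algorithm, with actions $A_t$, and put $X_t=\alpha_t^{-1}(A_t)$ and $J_t=\alpha_{t+1}(X_t)$. The arm $X_1$ is uniform and independent of the table and of $A_1$. The bijection $\alpha_{t+1}$ is independent of the table and of everything up to and including the choice of $A_t$. So $J_t$ is a fresh uniform element of $[N]$, and it is all that the reward of round $t$ reveals about $\alpha_{t+1}$. If $A_{t+1}=J_t$, then $X_{t+1}=X_t$. Otherwise $X_{t+1}$ is uniform among the other arms.

It follows that $(y,X_1,\dots,X_T)$ has the same law as in the game with unlabeled arms, played by the following player. He runs the algorithm, samples each $J_t$ himself, reports the reward $y_t(X_t)/2+(J_t-1)/(2N)$ to it, and stays exactly when $A_{t+1}=J_t$.

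The second term of \eqref{eq:encode} has mean $(N-1)/(4N)$, both for the algorithm and for the policy that follows $x^*$. The expected regret of the algorithm, averaged over the random rewards, is therefore at least
\[
\frac12\,\E\sum_{t=1}^T\big(y_t(x^*)-y_t(X_t)\big).
\]
Theorem~\ref{thm:hb-lower} bounds this quantity as required, and some realization of the rewards attains at least the average.
\end{proof}

\end{document}
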